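# On the Role of Dependence in Estimating Gaussian Moment Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the dependence among $p$ jointly Gaussian vectors affects the estimation of their moment tensor. For every joint covariance, sample size and injective norm, we find the risks of the sample moment estimator and of Isserlis's estimator, up to constants depending only on $p$. The first risk does not depend on the cross-covariances. The second does, and for even $p\ge4$ it decays at the fastest possible rate $N^{-p/4}$ exactly when the dependent vectors form a root system. We also show that Isserlis's estimator is optimal up to constants among unbiased estimators, and among all estimators on average over nearby covariances.

## 1 Introduction

Consider estimating $T=\mathbb E X^{(1)}\otimes\cdots\otimes X^{(p)}$ from $N$ copies of a centered Gaussian vector with $p$ blocks. Al-Ghattas, Chen and Sanz-Alonso [3] compare the sample moment estimator with Isserlis's estimator, which inserts sample cross-covariances into Isserlis's formula. If the blocks have effective dimensions $r_1\ge\dots\ge r_p$, they bound the normalized risk of the latter by $\sqrt{r_1/N}$ for $N\ge r_1$. Their bounds involve only the marginal covariances, whereas $T$ involves only the cross-covariances. We ask how the risk depends on the cross-covariances, and answer with a two-sided formula. It shows that independent blocks are the easiest case, with consistency as soon as $N\gg(r_1\cdots r_{p/2})^{2/p}$. Blocks that share a leading direction are the hardest case.

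Sharp bounds for the sample moment estimator with identical blocks were proved in [14] for $p=2$ and in [4] for all $p$; see also [1], and [7] for the Frobenius norm. For general blocks, [5] proves an upper bound and matches it under independence, and [3] does the same in the entrywise maximum norm. Chen and Sanz-Alonso [6] recently matched it under arbitrary dependence for $p=2$ in operator norm. We do so for all orders and all injective norms. For Isserlis's estimator, the lower bounds of [3] require identical blocks and lose a power of a condition number. Ours have neither restriction.

Estimating $T$ is an instance of estimating a smooth functional of a covariance [13]. Minimax rates for moment and cumulant tensors over classes of distributions appear in [19, 22]. Such worst-case rates do not describe covariances at which the derivative of the functional is small or zero. To prove optimality near each covariance, we compute the Bayes risk under an inverse Wishart prior centered there. Priors of this family were used for minimax covariance estimation in [16].

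## 2 Preliminaries

Fix a norm on each $\mathbb R^{d_k}$, $k\in[p]:=\{1,\dots,p\}$, and let $K_k$ be its dual unit ball. The injective norm of a tensor is
$$\|T\|:=\max_{v_k\in K_k}|\langle T,v_1\otimes\cdots\otimes v_p\rangle|.$$
Euclidean norms give the operator norm, and $\ell_\infty$ norms give the entrywise maximum norm. We use the same definition for tensors with fewer modes or with complex entries. Factors in a tensor product are always placed in their own modes. The Euclidean norm is $|\cdot|$, and $\Pi_F$ is the orthogonal projection onto $F$. The symbols $\lesssim_p$ and $\asymp_p$ hide constants depending only on $p$; we drop the subscript in proofs.

Let $X=(X^{(1)},\dots,X^{(p)})\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$. The matrix $\Sigma$ may be singular, but each marginal covariance $\Sigma^{(k)}$ is nonzero. Write $X=\Sigma^{1/2}z$ and $X^{(k)}=M_kz$ with $z\sim\mathcal N(0,I_d)$, and set
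$$\sigma_k:=\max_{v\in K_k}|M_k^\top v|,\qquad r_k:=\frac{(\mathbb E\|X^{(k)}\|)^2}{\sigma_k^2}\ge\frac2\pi,\qquad w_k:=\min_{\dim F\le p}\mathbb E\|M_k\Pi_{F^\perp}z\|.$$
The residual width $w_k$ is a version of the Gaussian approximation numbers used in [17]. Jensen's inequality and the triangle inequality give
$$\sigma_k(\sqrt{r_k}-\sqrt p)\le w_k\le\sigma_k\sqrt{r_k}.\tag{2.1}$$
For the Euclidean norm, $r_k\asymp\operatorname{Tr}(\Sigma^{(k)})/\|\Sigma^{(k)}\|$ and $w_k^2\asymp\sum_{i>p}\lambda_i(\Sigma^{(k)})$, with eigenvalues in decreasing order. For the $\ell_\infty$ norm, $r_k$ is the quantity $r_{\max}(\Sigma^{(k)})$ of [3].

Let $J_m$ be the projection onto the $m$-th Wiener chaos, that is, the span of the Hermite polynomials of degree $m$. Let $\|\cdot\|_2$ be the Gaussian $L^2$ norm. For linear forms $\xi_j$, the Wick product is ${:}\xi_1\cdots\xi_n{:}=J_n(\xi_1\cdots\xi_n)$. It is the coefficient of $t_1\cdots t_n$ in $\exp(\xi_t-\frac12\mathbb E\xi_t^2)$, where $\xi_t=\sum_jt_j\xi_j$. We apply it to tensors entrywise.

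Given $v_k\in K_k$, write $\xi_k:=\langle X^{(k)},v_k\rangle$. For $A\subset[p]$, define
$$T^A:=\mathbb E\bigotimes_{k\in A}X^{(k)},\qquad a_m(A):=\max_{v_k\in K_k}\Big\|J_m\prod_{k\in A}\xi_k\Big\|_2,$$
with empty products equal to one. Thus $a_0(A)=\|T^A\|$, and $a_m(A)=0$ unless $|A|-m$ is even and nonnegative. For $p\ge2$,
$$a_m(A)\lesssim_p\prod_{k\in A}\sigma_k\lesssim_p a_{|A|}(A),\qquad \|T\|\le a_2([p]).\tag{2.2}$$
The first bound follows from Hölder's inequality. The second follows by compactness, since a product of $n$ nonzero linear forms on $\mathbb R^n$ has degree exactly $n$. For the third, $f=\prod_k\xi_k$ is homogeneous of degree $p$ in $n\le p$ standard Gaussian coordinates $y$. Hence $p|\mathbb Ef|=|\mathbb E[f(y)(|y|^2-n)]|\le\sqrt{2n}\,\|J_2f\|_2$.

We use three known results.

- **(F1)** For a real polynomial $W$ of degree at most $p$ in Gaussian variables, $\|W\|_2\lesssim_p(\mathbb E|W|^{1/2})^2\le\mathbb E|W|$. This follows from hypercontractivity [12, Chapter 5].
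- **(F2)** Every Gaussian vector $Y$ in a normed space, centered or not, satisfies $\exp(\mathbb E\log\|Y\|)\ge c\,\mathbb E\|Y\|$ with $c>0$ universal [15]. By Jensen's inequality, $\mathbb E\prod_k\|Y_k\|\gtrsim_p\prod_k\mathbb E\|Y_k\|$ for at most $p$ such vectors, however they are coupled.
- **(F3)** Chevet's inequality [24, Section 8.7]: for a standard Gaussian matrix $G$,
$$\mathbb E\sup_{x\in\mathcal S,\,u\in\mathcal T}\langle Gx,u\rangle\lesssim\operatorname{rad}(\mathcal S)\ell(\mathcal T)+\operatorname{rad}(\mathcal T)\ell(\mathcal S),$$
where $\operatorname{rad}(\mathcal S)=\sup_{x\in\mathcal S}|x|$ and $\ell$ is the Gaussian width.

## 3 Main results

Subsection 3.1 gives the risks of the two estimators. Subsection 3.2 identifies the most and least favorable dependence structures. Subsection 3.3 treats optimality. The order $p$ is even everywhere except in Section 7.

### 3.1 Risk under arbitrary dependence

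Let $X_i=\Sigma^{1/2}z_i$, $1\le i\le N$, be independent copies of $X$. Let $G\in\mathbb R^{N\times d}$ have rows $z_i$, and put $P(z):=\bigotimes_kM_kz$. The sample moment estimator and Isserlis's estimator are
$$\widehat T_S:=\frac1N\sum_{i=1}^NP(z_i),\qquad \widehat T_I:=\sum_\pi\bigotimes_{(j,k)\in\pi}\Big(\frac1N\sum_{i=1}^NX_i^{(j)}\otimes X_i^{(k)}\Big),$$
where $\pi$ ranges over the pairings of $[p]$.

For a polynomial $Q$, let $\mathcal UQ:=\int Q(G^\top\theta)\,d\theta$, where $d\theta$ is the uniform probability measure on the unit sphere of $\mathbb R^N$. Isserlis's formula for an independent $\eta\sim\mathcal N(0,I_N/N)$ gives
$$\widehat T_I=\mathbb E_\eta P(G^\top\eta)=c_N\,\mathcal UP,\qquad c_N:=\mathbb E|\eta|^p=\prod_{j=0}^{p/2-1}\Big(1+\frac{2j}N\Big).\tag{3.1}$$
Each $G^\top\theta$ is standard Gaussian, so $\widehat T_U:=\widehat T_I/c_N=\mathcal UP$ is unbiased. For a real polynomial $g$, Mehler's formula gives $\|\mathcal Ug\|_2^2=\sum_j\|J_jg\|_2^2\iint\langle\theta,\theta'\rangle^j\,d\theta\,d\theta'$. For even $j$, the double integral equals $\prod_{i=0}^{j/2-1}\frac{2i+1}{N+2i}$. Therefore, if $g$ is even and has degree at most $p$,
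$$\|\mathcal Ug\|_2\asymp_p\sum_jN^{-j/4}\|J_jg\|_2.\tag{3.2}$$

**Theorem 3.1.** *The following bounds hold for every $\Sigma$, every $N\ge1$ and every choice of norms on the blocks.*

*(i) Sample moment estimator:*
$$\mathbb E\|\widehat T_S-T\|\asymp_p\Big(\prod_{k=1}^p\sigma_k\Big)\mathscr E_N,\qquad \mathscr E_N:=\sqrt{\frac{\sum_kr_k}N}+\frac1N\prod_{k=1}^p(r_k+\log N)^{1/2}.$$

*(ii) Isserlis's estimator:*
$$\mathbb E\|\widehat T_I-T\|\asymp_p\mathbb E\|\widehat T_U-T\|\asymp_p\mathscr R_N:=\sum_{(A,m)\ne(\emptyset,0)}\frac{a_m(A^c)}{N^{(m-|A|)_+/4}}\prod_{k\in A}\frac{w_k}{\sqrt N},$$
*where $A\subset[p]$ and $m\ge0$.*

*Proof.* Part (i) is Theorem 7.1. The bounds for $\widehat T_U$ are Propositions 3.3 and 3.4 below, the latter with $\Lambda=I_N$. Since $\mathbb E\widehat T_I=c_NT$, Jensen's inequality and the triangle inequality give
$$\tfrac12c_N\,\mathbb E\|\widehat T_U-T\|\le\mathbb E\|\widehat T_I-T\|\le c_N\,\mathbb E\|\widehat T_U-T\|+(c_N-1)\|T\|.$$
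Finally, $0\le c_N-1\lesssim1/N$, and (2.2) applied to the term $(\emptyset,2)$ gives
$$\|T\|/\sqrt N\le\mathscr R_N.\tag{3.3}$$
So the last term is absorbed. ∎

**Remark 3.2.** In the term $(A,m)$, the test vectors $v_k$ adapt to the data for $k\in A$ and are fixed for $k\notin A$. The fixed blocks contribute through the $m$-th chaos of their product.

The residual widths cannot be replaced by $\sigma_k\sqrt{r_k}$. Take four scalar blocks
$$X=(\zeta_1,\ \zeta_2,\ \zeta_1+\zeta_2,\ \zeta_1-\zeta_2),\tag{3.4}$$
with $\zeta_1,\zeta_2$ independent standard Gaussians, and let $\hat s$ be the sample covariance of $(\zeta_1,\zeta_2)$. Then $T=0$ and $\widehat T_I=3\hat s_{12}(\hat s_{11}-\hat s_{22})$, so the risk is of order $1/N$. Since $a_1(\{2,3,4\})=2$, the replacement would give $1/\sqrt N$.

The two propositions used above are proved in Sections 4 and 5. The second allows correlated observations, which we need in Subsection 3.3.

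**Proposition 3.3.** *It holds that $\mathbb E\|\widehat T_U-T\|\gtrsim_p\mathscr R_N$.*

**Proposition 3.4.** *Let $\Lambda\in\mathbb R^{N\times N}$ be positive definite, with operator norm $\|\Lambda\|$. Let $\eta\sim\mathcal N(0,\Lambda/N)$ be independent of $G$. Then*
$$\mathbb E\big\|\mathbb E_\eta P(G^\top\eta)-(\mathbb E|\eta|^p)\,T\big\|\lesssim_p\|\Lambda\|^{p/2}\mathscr R_N.$$

### 3.2 Best and worst dependence

Order the blocks so that $r_1\ge\dots\ge r_p$, and set $\varepsilon_k:=\sqrt{r_k/N}$. For nonempty $A$ of even size, let
$$\mathscr I_N(A):=\Big(\prod_{k\in A}\sigma_k\Big)\max_{V\subset A,\ |V|\ge|A|/2}\ \prod_{k\in V}\varepsilon_k.$$
When the blocks are far from satisfying a linear relation, the risk can be written using lower-order moment tensors.

**Corollary 3.5.** *If $\Sigma\succeq\lambda\operatorname{diag}(\Sigma^{(1)},\dots,\Sigma^{(p)})$ for some $\lambda>0$, then*
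$$\mathbb E\|\widehat T_I-T\|\asymp_{p,\lambda}\sum_{A\ne\emptyset,\ |A|\text{ even}}\|T^{A^c}\|\,\mathscr I_N(A).$$

*Proof.* For the upper bound, expand $P=\sum_AT^{A^c}\otimes{:}\bigotimes_{k\in A}X^{(k)}{:}$. Applying Lemma 5.1 below to each term with $A\ne\emptyset$ bounds the risk of $\widehat T_U$, and hence that of $\widehat T_I$.

For the lower bound, fix $V\subset A$ with $|V|\ge|A|/2$. Let $A':=\{k\in V:r_k\ge4p\}$ and $D:=A\setminus A'$. By (2.1), $w_k\ge\sigma_k\sqrt{r_k}/2$ on $A'$. Also $\varepsilon_k\lesssim N^{-1/2}$ on $V\setminus A'$, and $(|D|-|A'|)_+\le2|V\setminus A'|$. The term $(A',|D|)$ therefore gives, for every $\Sigma$,
$$\mathscr R_N\gtrsim a_{|D|}(A^c\cup D)\prod_{k\in A'}\sigma_k\prod_{k\in V}\varepsilon_k.\tag{3.5}$$
Under the hypothesis, we can realize $\xi_k=\sqrt\lambda\,\|\xi_k\|_2\zeta_k+\xi_k'$, where the $\zeta_k$ are independent standard Gaussians and $\xi'$ is an independent Gaussian vector. Integration by parts gives
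$$\mathbb E\Big[\prod_{k\in D}\zeta_k\prod_{k\in A^c\cup D}\xi_k\Big]=\lambda^{|D|/2}\Big(\prod_{k\in D}\|\xi_k\|_2\Big)\mathbb E\prod_{k\in A^c}\xi_k.$$
The product $\prod_{k\in D}\zeta_k$ is a unit vector in the chaos of order $|D|$. Hence $a_{|D|}(A^c\cup D)\ge\lambda^{|D|/2}\|T^{A^c}\|\prod_{k\in D}\sigma_k$, which we substitute into (3.5). ∎

**Corollary 3.6.** *For every $\Sigma$ and $N$,*
$$\prod_{k\le p/2}\varepsilon_k\prod_{k>p/2}(1+\varepsilon_k)\ \lesssim_p\ \frac{\mathbb E\|\widehat T_I-T\|}{\prod_k\sigma_k}\ \lesssim_p\ \varepsilon_1\prod_{k\ge2}(1+\varepsilon_k).$$
*The lower bound is attained when the blocks are independent. The upper bound is attained when there are $v_k\in K_k$ and a single standard Gaussian $\zeta$ such that $\langle X^{(k)},v_k\rangle=\sigma_k\zeta$ for all $k$.*

*Proof.* The left side is comparable to $\mathscr I_N([p])/\prod_k\sigma_k$. The lower bound thus follows from (2.2) and (3.5) with $A=[p]$. For independent blocks, Corollary 3.5 applies with $\lambda=1$, and only $A=[p]$ contributes.

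The right side is comparable to $\max_{V\ne\emptyset}\prod_{k\in V}\varepsilon_k$, so the upper bound follows from (2.1) and (2.2). If the blocks share $\zeta$, then $a_m(A)\gtrsim\prod_{k\in A}\sigma_k$ whenever $|A|-m$ is even and nonnegative. Given $V\ne\emptyset$, let $A'=\{k\in V:r_k\ge4p\}$. If $A'\ne\emptyset$, use the term $(A',m)$ with $m\in\{0,1\}$ of the parity of $|A'|$. Otherwise use the term $(\emptyset,2)$. In both cases $\mathscr R_N\gtrsim\prod_k\sigma_k\prod_{k\in V}\varepsilon_k$. ∎

**Remark 3.7.** Both extreme couplings exist for any given marginals. Under the first, the normalized risk tends to zero if and only if $N\gg(r_1\cdots r_{p/2})^{2/p}$. Under the second, it does so if and only if $N\gg r_1$. For example, with one large block and $p-1$ scalar blocks, all independent, Isserlis's estimator needs $N\gg r_1^{2/p}$, while the sample moment estimator needs $N\gg r_1$.

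Identical blocks are of the second kind, so their risk is of order $\sigma^p(\sqrt{r/N}+(r/N)^{p/2})$. This removes the condition numbers from both parts of [3, Theorem 3.4].

Example (3.4) has the same rate as independent blocks, although it is strongly dependent. The next result lists all such examples. Call standard, jointly Gaussian variables $(\zeta_k)$ a *root system* if the variables $\pm\zeta_k$ are all distinct and their set is preserved by each reflection $\zeta\mapsto\zeta-2\,\mathbb E[\zeta\zeta_j]\,\zeta_j$.

**Theorem 3.8.** *Fix $p\ge4$, $\Sigma$ and the norms. Let $m_*:=\min\{m\ge1:a_m([p])>0\}\in\{2,4,\dots,p\}$. As $N\to\infty$, the risk of $\widehat T_I$ is of exact order $N^{-m_*/4}$. Moreover, $m_*=p$ if and only if both of the following hold.*

*(a) Each block with $\operatorname{rank}\Sigma^{(k)}\ge2$ is independent of all other blocks.*

*(b) The remaining blocks are $X^{(k)}=\zeta_kb_k$, with deterministic vectors $b_k$ and a root system $(\zeta_k)$.*

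*Proof.* For the rate, apply (3.2) and (F1) to each entry of $P-T$, and then use Theorem 3.1.

Let $f=\prod_k\xi_k\ne0$, viewed as a polynomial in $z$. The leading part of $J_{p-2j}f$ is $(\nabla^2)^jf/(2^jj!)$, where $\nabla^2$ is the Laplacian. Hence $m_*=p$ if and only if every such $f$ is harmonic. We claim that $f$ is harmonic if and only if the normalized $\xi_k$ form a root system. The link between harmonic polynomials and reflections is classical [2, 20]; we include the argument.

A nonzero harmonic polynomial is not divisible by the square of a linear form, as one sees from the lowest power of that form in its Laplacian. Suppose $f$ is harmonic, so that its factors are pairwise nonproportional. Let $R$ be the reflection in $\{\xi_j=0\}$. Then $f+f\circ R$ is harmonic and divisible by $\xi_j^2$, so it vanishes. Thus $R$ permutes the normalized factors up to sign.

Conversely, for a root system we have $f\circ R=\pm f$. The sign is negative because $\xi_j$ is a simple factor. So $\nabla^2f$ vanishes on $p$ distinct hyperplanes. It has degree at most $p-2$, so it is zero. This proves the claim.

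Conditions (a) and (b) make every choice of normalized factors a root system. For necessity, note that all angles in a root system are rational multiples of $\pi$, since the reflections generate a finite group. If $\operatorname{rank}\Sigma^{(k)}\ge2$, we can move $\xi_k$ continuously to $-\xi_k$ without passing through zero. Its angle with any fixed $\xi_j$, $j\ne k$, must stay constant, and hence equals $\pi/2$. This gives (a), and (b) follows. ∎

Example (3.4) is the root system $B_2$. The six pairwise differences of four independent standard Gaussians give $A_3$, with rate $N^{-3/2}$.

### 3.3 Optimality

No lower bound at a single $\Sigma$ can hold for all estimators, since an estimator may be constant. We therefore either require unbiasedness or average over nearby covariances.

Let $\mathcal{IW}_n(\delta)$ be the law of $(HH^\top)^{-1}$, where $H$ is an $n\times(\delta+n-1)$ standard Gaussian matrix. This inverse Wishart law is orthogonally invariant and has the following properties [8; 18, Theorem 3.2.10].

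- **(W1)** If $\Psi_d\sim\mathcal{IW}_d(\delta)$ and $\Psi_N\sim\mathcal{IW}_N(\delta)$ are independent of $G$, then $G\Psi_d^{1/2}$ and $\Psi_N^{1/2}G$ have the same law.
- **(W2)** Partition $\Psi\sim\mathcal{IW}_d(\delta)$ with $\Psi_{11}$ of size $n\times n$. Set $B=\Psi_{11}^{-1}\Psi_{12}$ and $\Psi_{22\cdot1}=\Psi_{22}-\Psi_{21}B$. Then $\Psi_{11}\sim\mathcal{IW}_n(\delta)$ is independent of $(B,\Psi_{22\cdot1})$, and $\Psi_{22\cdot1}\sim\mathcal{IW}_{d-n}(\delta+n)$. Given $\Psi_{22\cdot1}$, the rows of $B$ are independent $\mathcal N(0,\Psi_{22\cdot1})$.

Our prior is
$$\Sigma':=\Sigma^{1/2}\Omega\Sigma^{1/2},\qquad\Omega/\delta\sim\mathcal{IW}_d(\delta),\qquad\delta:=N+2p.\tag{3.6}$$
It multiplies the variance in each fixed direction by a factor distributed as $\delta/\chi^2_\delta$, which differs from one by order $N^{-1/2}$. Let $T'$ be the moment tensor of $\mathcal N(0,\Sigma')$. Let $\overline{\mathbb E}$ denote expectation over $\Sigma'$ and over $N$ observations from $\mathcal N(0,\Sigma')$.

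**Theorem 3.9.** *The following hold for every $\Sigma$, every $N\ge1$ and every choice of norms, with $\mathscr R_N$ evaluated at $\Sigma$.*

*(i) If $\widetilde T$ is unbiased under every centered Gaussian law, then*
$$\mathbb E\|\widetilde T-T\|\ge\mathbb E\|\widehat T_U-T\|\asymp_p\mathscr R_N.$$

*(ii) With the infimum taken over all estimators, including those that know $\Sigma$,*
$$\inf_{\widetilde T}\overline{\mathbb E}\|\widetilde T-T'\|\asymp_p\overline{\mathbb E}\|\widehat T_I-T'\|\asymp_p\mathscr R_N.$$

*Proof.* *(i)* This is the Lehmann–Scheffé argument. The covariances with the same range as $\Sigma$ form an exponential family with an open natural parameter set. The sample covariance $\widehat\Sigma$ is therefore complete and sufficient for this family. Hence $\mathbb E[\widetilde T\mid\widehat\Sigma]=\widehat T_U$, and Jensen's inequality applies.

*(ii)* The lower bound is Proposition 3.10 below. For the upper bound, (W1) and (3.1) show that the marginal law of $\widehat T_I$ is that of $\mathbb E_\eta P(G^\top\eta)$. Here $\Lambda/\delta\sim\mathcal{IW}_N(\delta)$, and $\mathbb E_\eta$ averages over $\eta\sim\mathcal N(0,\Lambda/N)$ given $\Lambda$.

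The pseudoinverse of an $N\times(N+\delta-1)$ standard Gaussian matrix has norm greater than $u$ with probability at most $\big(e\sqrt{N+\delta-1}/(\delta u)\big)^\delta$. See [10, Proposition A.3]; for $N=1$ this follows from the $\chi^2$ Chernoff bound. Thus $\mathbb P(\|\Lambda\|>t^2)\le(4/t)^\delta$, and $\mathbb E\|\Lambda\|^{p/2}\lesssim1$.

Unconditionally, $|\eta|^2$ is distributed as $(\chi_N^2/N)(\delta/\chi^2_\delta)$ with independent factors. Since $\delta>2p$, this gives $\mathbb E\big||\eta|^p-1\big|\lesssim N^{-1/2}$. Proposition 3.4 and (3.3) now yield $\overline{\mathbb E}\|\widehat T_I-T\|\lesssim\mathscr R_N$.

Finally, $\overline{\mathbb E}[\widehat T_I\mid\Sigma']=c_NT'$, so
$$\overline{\mathbb E}\|T'-T\|\le\overline{\mathbb E}\|\widehat T_I-T\|+(c_N-1)\|T\|\lesssim\mathscr R_N.$$
The triangle inequality gives the upper bound. ∎

The remaining proposition is proved in Section 6.

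**Proposition 3.10.** *Under the prior (3.6), every estimator satisfies $\overline{\mathbb E}\|\widetilde T-T'\|\gtrsim_p\mathscr R_N$.*

## 4 Proof of Proposition 3.3

The first lemma shows that lower-order terms cannot cancel a leading tensor product. It extracts the leading part of a polynomial as a Fourier coefficient, a device that goes back to Visser [25].

**Lemma 4.1.** *Let $x,x'$ be i.i.d. centered Gaussian vectors. Let $\Phi$ be a tensor-valued polynomial of degree at most $s\le p$, with homogeneous part $\Phi_s$ of degree $s$. Then*
$$\mathbb E\|\Phi(x)\|\ge2^{-s}\,\mathbb E\|\Phi_s(x+\mathrm ix')\|.$$
*In particular, if $\Phi_s(x)=c\bigotimes_{k=1}^sL_kx$ for linear maps $L_k$, then*
$$\mathbb E\|\Phi(x)\|\ge2^{-s}|c|\,\mathbb E\prod_k\|L_kx\|\gtrsim_p|c|\prod_k\mathbb E\|L_kx\|.$$

*Proof.* The vector
$$x_t:=x\cos t+x'\sin t=\tfrac12e^{-\mathrm it}(x+\mathrm ix')+\tfrac12e^{\mathrm it}(x-\mathrm ix')$$
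has the law of $x$, and $\frac1{2\pi}\int_0^{2\pi}e^{\mathrm ist}\Phi(x_t)\,dt=2^{-s}\Phi_s(x+\mathrm ix')$. This proves the first bound. For the second, use $|\langle L_k(x+\mathrm ix'),v_k\rangle|\ge|\langle L_kx,v_k\rangle|$ in each factor, and then (F2). ∎

The second lemma moves chaos of order $m$ down to order at most $(m-s)_+$.

**Lemma 4.2.** *Let $1\le n,s\le p$, and let $m\equiv s\pmod2$. For every homogeneous polynomial $f$ of degree $p-s$ on $\mathbb R^n$, there is a unit vector $e$ such that $g(y):=f(y)\langle e,y\rangle^s$ satisfies*
$$\sum_{j\le(m-s)_+}\|J_jg\|_2\gtrsim_p\|J_mf\|_2.$$

*Proof.* We may assume $m\le p-s$. After maximizing over $e$, both sides are seminorms in $f$ on a finite-dimensional space, and there are finitely many choices of $(n,s,m)$. It therefore suffices to show that $J_mf=0$ whenever the left side vanishes for all $e$.

In that case, $f$ is orthogonal to $\langle e,\cdot\rangle^sh$ for all $e$ and all homogeneous $h$ of degree $(m-s)_+$. These products span the homogeneous polynomials of degree $\max(m,s)$. If $\psi$ is homogeneous of degree $j$, integration by parts gives
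$$\mathbb E[f\psi\,|y|^2]=(n+p-s+j)\,\mathbb E[f\psi].$$
So orthogonality passes from degree $j+2$ to degree $j$. Hence $f$ is orthogonal to the homogeneous polynomials of degrees $m,m-2,\dots$, and $J_mf=0$. ∎

*Proof of Proposition 3.3.* Fix a nonzero term $(A,m)$ of $\mathscr R_N$ and put $s=|A|$, so that $m\equiv s\pmod 2$. Choose $(v_k)_{k\notin A}$ attaining $a_m(A^c)$, and let $f=\prod_{k\notin A}\xi_k$. Contracting a tensor with these $v_k$ does not increase its norm. Let $F$ be a subspace of dimension $1\le n\le p$ containing the vectors $M_k^\top v_k$, $k\notin A$. We view $f$ as a polynomial on $F$.

If $s=0$, the contracted error is $\mathcal U(f-\mathbb Ef)$. By (F1) and (3.2), its mean absolute value is $\gtrsim N^{-m/4}a_m([p])$, as required.

Suppose $s\ge1$, and take $e\in F$ and $g$ from Lemma 4.2. Split $G=(Y,G')$ according to $F\oplus F^\perp$. Set $u:=Ye/|Ye|$ and write $G'=ux^\top+G''$, where $x:=G'^\top u$. Given $(Y,G'')$, the vector $x$ is standard Gaussian on $F^\perp$. The contracted error is then a polynomial in $x$ of degree at most $s$, whose part of degree $s$ is
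$$\Big(\int f(Y^\top\theta)\langle u,\theta\rangle^s\,d\theta\Big)\bigotimes_{k\in A}M_kx=\frac{\mathcal Ug}{|Ye|^s}\bigotimes_{k\in A}M_kx.$$
Since $\dim F\le p$, we have $\mathbb E\|M_kx\|\ge w_k$. Lemma 4.1 gives
$$\mathbb E\|\widehat T_U-T\|\gtrsim\mathbb E\Big[\frac{|\mathcal Ug|}{|Ye|^s}\Big]\prod_{k\in A}w_k.$$
The polynomial $g$ is homogeneous of even degree $p$. By Cauchy–Schwarz, (F1), (3.2) and the choice of $e$,
$$\mathbb E\frac{|\mathcal Ug|}{|Ye|^s}\ge\frac{(\mathbb E|\mathcal Ug|^{1/2})^2}{\mathbb E|Ye|^s}\gtrsim N^{-s/2}\|\mathcal Ug\|_2\gtrsim N^{-s/2-(m-s)_+/4}\,a_m(A^c).$$
Thus the risk dominates each term of $\mathscr R_N$. The number of nonzero terms is bounded in terms of $p$. ∎

## 5 Proof of Proposition 3.4

By homogeneity, assume $\|\Lambda\|=1$. For a polynomial $Q$, define
$$\mathcal VQ:=\mathbb E_\eta\big[|\eta|^p\,Q(G^\top\eta/|\eta|)\big].$$
We must show that $\mathbb E\|\mathcal V(P-T)\|\lesssim\mathscr R_N$. We first treat a single Wick product by Gaussian decoupling [9] and Chevet's inequality. Decoupling and Gaussian comparison were used for sample covariances in [11, Section 5].

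**Lemma 5.1.** *Let $2\le n\le p$ be even. Let $L_1,\dots,L_n$ be linear maps from $\mathbb R^d$ to normed spaces, with $\max_{|z|\le1}\|L_jz\|\le\tau_j$ and $\mathbb E\|L_jz\|\le\omega_j$. Then $Q(z):={:}\bigotimes_jL_jz{:}$ satisfies*
$$\mathbb E\|\mathcal VQ\|\lesssim_p\sum_{V\subset[n],\ |V|\ge n/2}\ \prod_{j\in V}\frac{\omega_j}{\sqrt N}\prod_{j\notin V}\tau_j.$$

*Proof.* Write $G=n^{-1/2}\sum_jG_j$ with independent standard Gaussian matrices $G_j$. For each unit vector $\theta$, the generating function of Wick products gives
$$\mathbb E\Big[\bigotimes_jL_jG_j^\top\theta\ \Big|\ G\Big]=n^{-n/2}Q(G^\top\theta).$$
By Jensen's inequality, it suffices to bound the expected norm of $\mathbb E_\eta\big[|\eta|^{p-n}\bigotimes_jL_jG_j^\top\eta\big]$.

Since $p-n$ is even, Isserlis's formula in $\eta$ expands this tensor into $(p-1)!!$ terms of the form
$$c\bigotimes_{(j,k)\in\pi}L_jG_j^\top C_{jk}G_kL_k^\top.$$
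Here $\pi$ is a pairing of $[n]$, each $C_{jk}$ is a positive integer power of $\Lambda/N$, and $c$ is a product of traces of such powers. In particular, $\|C_{jk}\|\le1/N$ and $0\le c\le1$. The factors are independent, and the injective norm is multiplicative.

To bound one factor, let $\mathcal T$ be the image of the $k$-th dual unit ball under $C_{jk}G_kL_k^\top$. By (F3), $\mathbb E\operatorname{rad}(\mathcal T)\lesssim(\sqrt N\tau_k+\omega_k)/N$. By rotation invariance, $\mathbb E\,\ell(\mathcal T)\le\omega_k/\sqrt N$. Applying (F3) to $G_j$ given $G_k$ yields
$$\mathbb E\|L_jG_j^\top C_{jk}G_kL_k^\top\|\lesssim\frac{\omega_j\tau_k+\tau_j\omega_k}{\sqrt N}+\frac{\omega_j\omega_k}N.$$
Multiply these bounds over $\pi$ and expand. Each pair contributes at least one index to $V$. ∎

Applying this lemma directly to the Wick expansion of $P$ would miss cancellations such as the one in (3.4). We instead keep a bounded number of directions together and expand in the others. Let
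$$\rho_k:=\min_{\dim F\le p}\ \max_{v\in K_k}|\Pi_{F^\perp}M_k^\top v|.$$

**Lemma 5.2.** *If $k\notin A$, then $\rho_k\,a_m(A)\le a_{m+1}(A\cup\{k\})$.*

*Proof.* Let $f=\prod_{j\in A}\xi_j$ attain $a_m(A)$. It depends only on $\Pi_Fz$ for some $F$ with $\dim F\le p$. Choose $v_k$ so that $\xi_k=\xi'+\xi''$, where $\xi'$ depends on $\Pi_{F^\perp}z$, $\xi''$ depends on $\Pi_Fz$, and $\|\xi'\|_2\ge\rho_k$. Then
$$J_{m+1}(\xi_kf)=\xi'J_mf+J_{m+1}(\xi''f).$$
The two terms are orthogonal, and the first has norm at least $\rho_ka_m(A)$. ∎

*Proof of Proposition 3.4.* Let $F$ be the sum of $2p$ subspaces attaining the minima that define the $w_k$ and the $\rho_k$. Then $\dim F\le2p^2$. Let $y$ be the coordinates of $\Pi_Fz$, and put $R^{(k)}:=M_k\Pi_{F^\perp}z$. Enlarging a subspace can only decrease either residual quantity. So $R^{(k)}$ satisfies the hypotheses of Lemma 5.1 with $\tau=\rho_k$ and $\omega=w_k$.

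Expanding in Wick products conditionally on $y$ gives
$$P(z)=\sum_{A\subset[p]}{:}\bigotimes_{k\in A}R^{(k)}{:}\ \otimes\ \mathbb E\Big[\bigotimes_{k\notin A}X^{(k)}\ \Big|\ y\Big].$$
Indeed, this is the coefficient of $t_1\cdots t_p$ in $e^{\xi_t}=\big(e^{\xi_t}/\mathbb E[e^{\xi_t}\mid y]\big)\,\mathbb E[e^{\xi_t}\mid y]$. Expand each conditional expectation in the orthonormal Hermite polynomials $h_\alpha(y)$. We obtain
$$P-T=\sum_{(A,\alpha)\ne(\emptyset,0)}\Theta_{A,\alpha}\otimes Q_{A,\alpha},\qquad Q_{A,\alpha}:=h_\alpha(y)\,{:}\bigotimes_{k\in A}R^{(k)}{:}\,,$$
where $\Theta_{A,\alpha}:=\mathbb E\big[h_\alpha(y)\bigotimes_{k\notin A}X^{(k)}\big]$. By Cauchy–Schwarz, $\|\Theta_{A,\alpha}\|\le a_{|\alpha|}(A^c)$. The number of nonzero terms is bounded in terms of $p$.

Fix a nonzero term and let $m=|\alpha|$. Then $n:=m+|A|$ is even and $2\le n\le p$. Up to the factor $(\alpha!)^{-1/2}$, the polynomial $Q_{A,\alpha}$ is the Wick product of the vectors $R^{(k)}$, $k\in A$, and of $m$ coordinates of $y$, possibly repeated. The scalar factors have $\tau,\omega\le1$.

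Apply Lemma 5.1, and consider a set $V$ consisting of $A'\subset A$ and $b$ scalar factors. Put $m':=m+|A\setminus A'|$. The condition $|V|\ge n/2$ gives $b\ge(m'-|A'|)_+/2$. By repeated use of Lemma 5.2, the contribution of $V$ to $\|\Theta_{A,\alpha}\|\,\mathbb E\|\mathcal VQ_{A,\alpha}\|$ is at most a constant times
$$a_m(A^c)\Big(\prod_{k\in A\setminus A'}\rho_k\Big)N^{-b/2}\prod_{k\in A'}\frac{w_k}{\sqrt N}\le\frac{a_{m'}((A')^c)}{N^{(m'-|A'|)_+/4}}\prod_{k\in A'}\frac{w_k}{\sqrt N}.$$
Since $m'+|A'|=n>0$, the right side is a term of $\mathscr R_N$. Summing over $V$ and $(A,\alpha)$ proves the proposition. ∎

## 6 Proof of Proposition 3.10

The argument follows Section 4, with posterior fluctuations in place of sampling fluctuations. The next lemma replaces (3.2).

**Lemma 6.1.** *Let $1\le n\le p$, $\Omega_{11}/\delta\sim\mathcal{IW}_n(\delta)$ and $\Delta:=\sqrt\delta(\Omega_{11}-I)$. Let $\mathcal B$ be the set of symmetric $n\times n$ matrices of Frobenius norm at most $1/2$.*

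*(a) The density of $\Delta$ is $\gtrsim_p1$ on $\mathcal B$.*

*(b) For an even polynomial $g$ of degree at most $p$, let $\psi_g(\Delta)$ be its mean under $\mathcal N(0,I+\Delta/\sqrt\delta)$. Then*
$$\int_{\mathcal B}|\psi_g(\Delta)|\,d\Delta\gtrsim_p\sum_jN^{-j/4}\|J_jg\|_2.$$

*Proof.* *(a)* The density of $\Omega_{11}$ is proportional to the product of $\phi(t):=t^{-\delta/2-n}e^{-\delta/(2t)}$ over its eigenvalues. The maximum of $\phi$ is attained at $\delta/(\delta+2n)$ and is at most $2^n\phi(1)$. Also $\phi(t)\gtrsim\phi(1)$ when $|t-1|\le1/(2\sqrt\delta)$, because $\log t+1/t-1\lesssim(t-1)^2$ there. So on $\mathcal B$ the density of $\Delta$ is comparable to its global maximum.

For each unit vector $u$, we have $u^\top\Omega_{11}u\sim\delta/\chi^2_\delta$. Hence $\mathbb E\|\Delta\|_{\mathrm F}\lesssim1$, which forces that maximum to be $\gtrsim1$.

*(b)* The mean of $e^{\langle t,y\rangle-|t|^2/2}$ under $\mathcal N(0,I+D)$ is $e^{t^\top Dt/2}$. Thus, for even $j$, the mean of $J_jg$ is a homogeneous polynomial $q_j(D)$ of degree $j/2$. Moreover, $q_j(uu^\top)$ equals $(j-1)!!$ times the leading part of $J_jg$ at $u$. The linear map $J_jg\mapsto q_j$ is therefore injective. Since $\psi_g=\sum_j\delta^{-j/4}q_j$ and $\delta\asymp N$, equivalence of norms in finite dimensions gives the claim. ∎

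*Proof of Proposition 3.10.* Fix a nonzero term $(A,m)$, and choose $s$, $(v_k)_{k\notin A}$, $f$ and $F$ as in Section 4. Partition $\Omega$ according to $F\oplus F^\perp$, and set $B:=\Omega_{11}^{-1}\Omega_{12}$ and $\Xi:=\Omega_{22\cdot1}$. A vector with law $\mathcal N(0,\Omega)$ has the form
$$(y,\ B^\top y+z'),\qquad y\sim\mathcal N(0,\Omega_{11}),\quad z'\sim\mathcal N(0,\Xi)\text{ independent}.\tag{6.1}$$
We let the estimator observe $\Xi$ and the whitened data matrix $Z=(Y,Z')$, whose rows have this law. This can only decrease the Bayes risk.

*Case $s=0$.* The contracted target is $\psi_f(\Delta)$. Reveal $B$ as well; by (W2), $(B,\Xi)$ is independent of $\Delta$. Given $(B,\Xi)$, let $L(\Delta)$ be the mean absolute error of the contracted estimator.

For $\Delta,\Delta'\in\mathcal B$, the Kullback–Leibler divergence between the laws of $Z$ equals that between the laws of $Y$, and is $\lesssim N/\delta\le1$. The two-point inequality [23, Lemma 2.6] gives
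$$L(\Delta)+L(\Delta')\ge\tfrac12e^{-\mathrm{KL}}\,|\psi_f(\Delta)-\psi_f(\Delta')|.$$
Integrate over $\mathcal B^2$, and let $c$ be the average of $\psi_f$ on $\mathcal B$. Jensen's inequality and Lemma 6.1 show that
$$\overline{\mathbb E}\|\widetilde T-T'\|\gtrsim\int_{\mathcal B}|\psi_{f-c}|\gtrsim N^{-m/4}a_m([p]).$$

*Case $s\ge1$.* Take $e$ and $g$ from Lemma 4.2. Given $\Xi$, the rows of $B$ have independent priors $\mathcal N(0,\Xi/\delta)$. By (6.1), the law of $B$ given $(Z,\Omega_{11},\Xi)$ is Gaussian with covariance $(\delta I+Y^\top Y)^{-1}\otimes\Xi$.

Put $\kappa:=\delta+\|Y\|_{\mathrm F}^2$. Since $(\delta I+Y^\top Y)^{-1}\succeq\kappa^{-1}ee^\top$, we can write
$$B=B_0+\kappa^{-1/2}ex^\top,$$
where, conditionally, $x\sim\mathcal N(0,\Xi)$ is independent of $B_0$. Condition on $B_0$ too. The estimator is now fixed. By (6.1), the contracted target is a polynomial in $x$ of degree at most $s$, whose part of degree $s$ is
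$$\kappa^{-s/2}\,\psi_g(\Delta)\bigotimes_{k\in A}M_kx.$$
Lemma 4.1 and the independence of $\Xi$ from $(\Delta,Y)$ give
$$\overline{\mathbb E}\|\widetilde T-T'\|\ge2^{-s}\,\overline{\mathbb E}\big[\kappa^{-s/2}|\psi_g(\Delta)|\big]\ \mathbb E\prod_{k\in A}\|M_kx\|.$$

By (W1) and (W2), $x$ is unconditionally a standard Gaussian vector on $F^\perp$ times an independent factor $(\delta/\chi^2_{\delta+n})^{1/2}$. By Jensen's inequality and (F2), the last expectation is $\gtrsim\prod_{k\in A}w_k$.

For $\Delta\in\mathcal B$, Jensen's inequality also gives $\overline{\mathbb E}[\kappa^{-s/2}\mid\Delta]\ge(\delta+2nN)^{-s/2}\gtrsim N^{-s/2}$. Lemmas 6.1 and 4.2 then yield
$$\overline{\mathbb E}\big[\kappa^{-s/2}|\psi_g(\Delta)|\big]\gtrsim N^{-s/2-(m-s)_+/4}\,a_m(A^c).$$
In both cases, the Bayes risk dominates the chosen term of $\mathscr R_N$. ∎

## 7 Two-sided bound for the sample moment tensor

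**Theorem 7.1.** *Let $p\ge2$ be any integer. For all centered jointly Gaussian blocks, all norms and all $N\ge1$,*
$$\mathbb E\|\widehat T_S-T\|\asymp_p\Big(\prod_{k=1}^p\sigma_k\Big)\mathscr E_N.$$

*Proof. Upper bound.* This direction is due to [5, Theorem 2.2]. That result concerns symmetric function classes with $\psi_2$-radii $D_k$ and generic chaining functionals $\gamma_k$. With no assumption on the dependence between blocks, it bounds the expected supremum of the centered product empirical process by a constant, depending only on $p$, times
$$\Big(\prod_kD_k\Big)\bigg(\frac{\sum_k\gamma_k/D_k}{\sqrt N}+\frac{\prod_k(\gamma_k/D_k+\sqrt{\log N})}N\bigg).$$
As in [3, Section 6], apply it to the classes $\{\langle\cdot,v\rangle:v\in K_k\}$. Then $D_k\asymp\sigma_k$, and $\gamma_k\asymp\mathbb E\|X^{(k)}\|$ by the majorizing measure theorem [21].

*Lower bound, first term.* Contract with vectors attaining $a_p([p])$. The resulting average has variance at least $a_p([p])^2/N$. By (F1) and (2.2), the risk is $\gtrsim N^{-1/2}\prod_k\sigma_k$.

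Now choose $v_j$ with $\|\xi_j\|_2=\sigma_j$, and let $F$ be the span of the vectors $M_j^\top v_j$. Fix $k$, put $f=\prod_{j\ne k}\xi_j$, and contract all modes except $k$. Given $(\Pi_Fz_i)_i$, the error is a fixed vector plus the symmetric Gaussian vector $N^{-1}\sum_if(z_i)M_k\Pi_{F^\perp}z_i$. Hence, by (F2),
$$\mathbb E\|\widehat T_S-T\|\ge\frac{w_k}{\sqrt N}\,\mathbb E\Big(\frac1N\sum_if(z_i)^2\Big)^{1/2}\ge\frac{w_k}{\sqrt N}\,\mathbb E|f|\gtrsim\frac{w_k}{\sqrt N}\prod_{j\ne k}\sigma_j.$$
Since $w_k+\sigma_k\gtrsim\sigma_k\sqrt{r_k}$ by (2.1), these two bounds give the first term of $\mathscr E_N$.

*Lower bound, second term.* Apply Lemma 4.1 to $\widehat T_S-T$ as a polynomial in $G$. This bounds the risk below by $2^{-p}N^{-1}\mathbb E\|\sum_iP(z_i+\mathrm iz_i')\|$. The summands are independent. They are also symmetric, because multiplication by $e^{\mathrm i\pi/p}$ preserves the law of $z_i+\mathrm iz_i'$ and changes the sign of $P$. Inserting random signs and using Jensen's inequality, we find
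$$\mathbb E\|\widehat T_S-T\|\ge\frac{2^{-p}}N\,\mathbb E\max_i\|P(z_i+\mathrm iz_i')\|\ge\frac{2^{-p}}N\,\mathbb E\max_i\prod_k\|M_kz_i\|.$$

Choose a unit vector $u$ with $\|M_ku\|\gtrsim\sigma_k$ for all $k$. A uniformly random unit vector in $F$ has this property with positive probability, since $\dim F\le p$. Let $i_*$ maximize $|\langle z_i,u\rangle|$, and set $t:=\langle z_{i_*},u\rangle$. Given $t$, the vector $z_{i_*}$ has the law of $tu+\Pi_{u^\perp}z$. By Jensen's inequality and symmetry,
$$\mathbb E\big[\|M_kz_{i_*}\|\ \big|\ t\big]\ge\max\{|t|\,\|M_ku\|,\ w_k\}.$$
With probability at least $1/2$, we have $|t|\gtrsim\sqrt{1+\log N}$. On that event, (2.1) shows that the right side is $\gtrsim\sigma_k(r_k+\log N)^{1/2}$. Applying (F2) conditionally on $t$ gives the second term of $\mathscr E_N$. ∎
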